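\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Std}{\operatorname{Std}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact asymptotics of the Le Cam distance between density estimation, Poisson processes and Gaussian white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Ray and Schmidt-Hieber determined, up to constant factors, the Le Cam deficiencies between density estimation and Gaussian white noise for H\"older smoothness $1/2<\beta\le1$. We obtain their exact asymptotics for every non-integer $\beta>1/2$, allowing the densities to be small. In both directions the deficiency is $(1+o(1))(2\Phi(\kappa_\beta r_n/2)-1)$, where $r_n$ is an explicit functional of the parameter space and $\kappa_\beta\in(0,\infty)$ is the value of a Gaussian variational problem. This gives the sharp constant in Nussbaum's theorem and describes how the distance rises from zero to one as the densities become small. The same formula holds for Poisson intensity estimation.
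\end{abstract}

\paragraph{AMS 2020 Subject Classification:} Primary 62B15; secondary 62G07, 62G20.

\paragraph{Keywords:} Le Cam deficiency; sharp constants; density estimation; Poisson processes; Gaussian white noise.

\section{Introduction}

A probability density $f$ on $[0,1]$ may be observed through an i.i.d.\ sample of size $n$, through a Poisson process with intensity $nf$, or through the white noise model
\begin{align}\label{eq.gwn}
dY_t=2\sqrt{f(t)}\,dt+n^{-1/2}dW_t,\qquad t\in[0,1].
\end{align}
Nussbaum \cite{N96} proved that the Le Cam distances between these experiments tend to zero if $f$ ranges over a H\"older ball of smoothness $\beta>1/2$ and stays above a positive constant. This fails for $\beta=1/2$ by Brown and Zhang \cite{BZ98}. Ray and Schmidt-Hieber \cite{RS18} found the order of the distance. For a parameter space $\Theta=\Theta_n$, put
\[
I_n(f):=n^{\frac{1-2\beta}{2\beta+1}}\int_0^1 f(x)^{-\frac{2\beta+3}{2\beta+1}}dx,\qquad I_n:=\sup_{f\in\Theta}I_n(f).
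\]
Their main theorem places the deficiencies between two constant multiples of $1\wedge\sqrt{I_n}$. It assumes that $1/2<\beta\le 1$, that $\inf f\gg n^{-\beta/(\beta+1)}\log^8n$, and that $\Theta$ is sufficiently rich.

The purpose of this article is to replace these bounds by an asymptotic equality. Let $\beta>1/2$ be a non-integer, let $R$ be the bound on the H\"older seminorm, and assume $\inf f\gg n^{-\beta/(\beta+1)}$. For sufficiently rich $\Theta$, we show that the deficiencies are
\begin{align}\label{eq.intro}
(1+o(1))\,\Psi\Big(\kappa_\beta R^{\frac2{2\beta+1}}\sqrt{I_n}\Big),\qquad \Psi(x):=2\Phi(x/2)-1,
\end{align}
where $\Phi$ is the standard normal distribution function and $\kappa_\beta$ depends only on $\beta$.

Formula \eqref{eq.intro} answers several questions that rates leave open. On Nussbaum's parameter space, the Le Cam distance multiplied by $n^{(2\beta-1)/(4\beta+2)}$ has a positive finite limit. Simulating white noise from a sample costs asymptotically as much as simulating a sample from white noise. If $I_n$ has a positive finite limit, the deficiencies converge to a number strictly between zero and one. If $I_n\to\infty$, they converge to one, the largest possible value.

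The result has two limitations. The constant $\kappa_\beta$ is given by a variational formula which we do not evaluate, and the asymptotically optimal kernels come from a minimax theorem. Secondly, for integer $\beta$ we prove upper and lower bounds of the form \eqref{eq.intro}, but their constants need not agree.

Other quantitative bounds for these models and their discretizations are due to Carter \cite{C02}, Brown, Carter, Low and Zhang \cite{BCLZ}, Mariucci \cite{M15} and Ouimet \cite{O20}. Nonequivalence for densities of size $n^{-\beta/(\beta+1)}$ or less is proved in \cite{RS19}. Exact deficiencies are known for some translation and linear normal experiments \cite{T72,S80}, and Shvets \cite{S26} expresses leading coefficients for finite families of shuffle models through convex programs. We are not aware of an earlier sharp constant for the present problem.

We use several existing ideas. Localization by a pilot estimator comes from \cite{N96}, and the dyadic quantile coupling from \cite{BCLZ}. The density-dependent partition comes from \cite{RS18}, as does the use of a thresholded weighted sum over blocks in the lower bound, which develops the Bayes risk method of \cite{BZ98}. The skewness of the root transform was computed by Anscombe \cite{A48}, and we use the mean-matching shift $1/4$ discussed in \cite{BCZ}. The new part is the analysis of the best possible correction to such a coupling, together with a duality argument that turns the error of this correction into a matching decision problem.

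{\it Notation:} Throughout, $\beta>1/2$, $k$ is the largest integer strictly below $\beta$, $\alpha:=\beta-k$, $\gamma:=\beta\wedge1$ and $q:=(2\beta+3)/(2\beta+1)$. We write $|g|_\beta:=\sup_{x\ne y}|g^{(k)}(x)-g^{(k)}(y)|/|x-y|^\alpha$ and $\|g\|_*:=\|g\|_\infty+|g|_\gamma$. Hilbert space norms are denoted by $\|\cdot\|$, and $L^p$-norms of random variables by $\|\cdot\|_p$. Further, $\|P-Q\|_{\TV}:=\sup_A|P(A)-Q(A)|$, $H^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$, $\phi$ is the standard normal density and $H_3(x):=x^3-3x$. The relations $a_n\sim b_n$ and $a_n\ll b_n$ mean that $a_n/b_n$ tends to one and to zero, respectively.

\section{Main results}\label{sec.main}

{\it The experiments:} We write $\mE_n^D$, $\mE_n^P$ and $\mE_n^G$ for the density, Poisson and white noise experiments with parameter space $\Theta$. The symbol $\delta_n$ stands for any one of the four deficiencies
\[
\delta(\mE_n^D,\mE_n^G),\quad \delta(\mE_n^G,\mE_n^D),\quad \delta(\mE_n^P,\mE_n^G),\quad \delta(\mE_n^G,\mE_n^P).
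\]
The definition is recalled in Appendix \ref{sec.tech}.

{\it Function spaces:} As in \cite{RS18}, $\mH^\beta(M)$ consists of the densities on $[0,1]$ with
\[
\|f\|_\infty+\|f^{(k)}\|_\infty+|f|_\beta+\max_{1\le j\le k}\big\||f^{(j)}|^\beta/f^{\beta-j}\big\|_\infty^{1/j}\le M,
\]
the last term being absent for $\beta\le1$. We always assume that, for fixed $M$ and $R$,
\begin{align}\label{eq.ass}
\Theta\subset\{f\in\mH^\beta(M):|f|_\beta\le R\},\qquad \inf_{f\in\Theta}\inf_xf(x)\gg n^{-\frac\beta{\beta+1}}.
\end{align}

{\it The constant:} Let $L\ge1$ be an integer and let $\xi$ be Gaussian white noise on $L^2[0,L]$. Denote by $Q_h$ the law of $Y=h+\xi$, that is, of $Y(e)=\langle h,e\rangle+\xi(e)$, $e\in L^2[0,L]$. The third order Wick product is
\[
[e_1,e_2,e_3]:=\xi(e_1)\xi(e_2)\xi(e_3)-\langle e_1,e_2\rangle\xi(e_3)-\langle e_1,e_3\rangle\xi(e_2)-\langle e_2,e_3\rangle\xi(e_1).
\]
For a finite-dimensional space $V$ of bounded functions with orthonormal basis $(e_i)$, set
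\[
T_V:=\frac1{12}\sum_{i,j,l}\Big(\int e_ie_je_l\Big)[e_i,e_j,e_l].
\]
This does not depend on the basis. Let $\mK_L$ be the set of functions $h$ on $\R$ that vanish outside $[0,L]$ and satisfy
\[
\int h=0,\qquad |h|_\beta\le1,\qquad |h^{(k)}(x)|\le\tfrac12\big(x\wedge(L-x)\big)^\alpha\ \text{ on }[0,L].
\]
A \emph{finite problem} consists of an integer $L$, a finitely supported prior on $\mK_L$, a finite set of actions $a$, and a real utility $u(h,a)$. Draw $h$ from the prior, independently of $\xi$. Let $\widehat a(Y)$ maximize the posterior expected utility, and put $U:=u(h,\widehat a(Y))$. We merge actions with identical utilities. Then $\widehat a$ is almost surely unique, because distinct exponentials are linearly independent analytic functions. With $V$ the span of the support of the prior, define
\begin{align}\label{eq.kappa}
\kappa_\beta:=\sup\frac{\E[UT_V]}{\sqrt L\,\Std(U)},
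\end{align}
where the supremum is over all finite problems with $\Std(U)>0$. Lemma \ref{lem.kappa} shows that $0<\kappa_\beta<\infty$. The symmetry $(h,\xi)\mapsto(-h,-\xi)$ shows that replacing $T_V$ by $-T_V$ does not change $\kappa_\beta$.

\begin{thm}[Upper bound]\label{thm.ub}
Assume \eqref{eq.ass}. If $\beta$ is not an integer, then
\[
\delta_n\le(1+o(1))\,\Psi\Big(\kappa_\beta R^{\frac2{2\beta+1}}\sqrt{I_n}\Big).
\]
For integer $\beta$, this holds with $R$ replaced by a constant depending on $\beta$ and $M$.
\end{thm}

A lower bound requires room to perturb a density inside $\Theta$. We call a sequence $f_n\in\Theta_n$ \emph{interior} if $R':=\limsup_n|f_n|_\beta<R$ and if, for some $c>0$ and all large $n$, $\Theta_n$ contains every density $f$ with
\[
|f|_\beta\le R,\qquad |f^{(j)}-f_n^{(j)}|\le cf_n^{1-j/\beta},\quad j=0,\dots,k.
\]
We call it \emph{smooth} if $|f_n^{(k+1)}|\le Cf_n^{1-(k+1)/\beta}$ for some $C$. Since $f_n\le M$, it suffices for this that $f_n^{(k+1)}$ is uniformly bounded.

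\begin{thm}[Lower bound]\label{thm.lb}
Assume \eqref{eq.ass} and let $(f_n)$ be interior. Then
\[
\delta_n\ge(1-o(1))\,\Psi\Big(\kappa_\beta R_*^{\frac2{2\beta+1}}\sqrt{I_n(f_n)}\Big)
\]
with $R_*=R-R'$. If $\beta$ is not an integer and $(f_n)$ is smooth, this holds with $R_*=R$.
\end{thm}

Since $\Psi$ is concave on $[0,\infty)$ and $\Psi(0)=0$, the two bounds combine to give our main result.

\begin{thm}[Exact asymptotics of the Le Cam deficiencies]\label{thm.main}
Let $\beta>1/2$ be a non-integer and assume \eqref{eq.ass}. Suppose that for every $\eta>0$ there is a smooth interior sequence with $I_n(f_n)\ge(1-\eta)I_n$ for all large $n$. Then each of the four deficiencies satisfies
\[
\delta_n\sim 2\Phi\Big(\frac{\kappa_\beta}2R^{\frac2{2\beta+1}}\sqrt{I_n}\Big)-1.
\]
\end{thm}

The richness condition plays the role of the condition on the interior parameter space in Theorem 4 of \cite{RS18}. We verify it for the usual classes
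\[
\Sigma(\rho):=\{f\text{ a density on }[0,1]:\ |f|_\beta\le R,\ f\ge\rho\}.
\]

\begin{cor}\label{cor}
(i) Let $\beta>1/2$ be a non-integer, $R>0$, $0<\rho<1$ and $\Theta=\Sigma(\rho)$. Then
\[
\lim_{n\to\infty}n^{\frac{2\beta-1}{4\beta+2}}\,\delta_n=\frac{\kappa_\beta R^{\frac2{2\beta+1}}}{\sqrt{2\pi}}\sup_{f\in\Sigma(\rho)}\Big(\int_0^1f^{-\frac{2\beta+3}{2\beta+1}}\Big)^{1/2}.
\]
(ii) Let $1/2<\beta<1$, $R>\beta+1$ and $\Theta=\Sigma(\rho_n)$ for an arbitrary positive sequence $\rho_n\to0$. With $\ell_R:=1-((\beta+1)/R)^{1/(\beta+1)}$,
\[
\delta_n\sim\Psi\Big(\kappa_\beta R^{\frac2{2\beta+1}}\sqrt{\ell_R}\;n^{-\frac{2\beta-1}{4\beta+2}}\rho_n^{-\frac{2\beta+3}{4\beta+2}}\Big).
\]
\end{cor}

In (ii), the choices $\rho_n=cn^{-(2\beta-1)/(2\beta+3)}$, $c>0$, produce every limit in $(0,1)$.

It is enough to prove Theorems \ref{thm.ub} and \ref{thm.lb} for the Poisson experiment. Indeed, Theorem 1 of \cite{RS18} states that for $\Theta\subset\mH^\beta(M)$,
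\begin{align}\label{eq.pois}
\Delta(\mE_n^D,\mE_n^P)^2\le Cn^{-\frac{2\beta}{2\beta+1}}\log^2n\,\sup_{f\in\Theta}\int_0^1\Big(\frac1f\wedge n^{\frac\beta{\beta+1}}\Big)^{\frac1{2\beta+1}},
\end{align}
and the right side is $o(1\wedge I_n)$. For the lower bound we apply \eqref{eq.pois} to the subfamily constructed in its proof, on which $I_n(f)\sim I_n(f_n)$.

Section \ref{sec.ub} proves Theorem \ref{thm.ub}, Section \ref{sec.heur} interprets the formula, and Section \ref{sec.lb} proves Theorem \ref{thm.lb} and Corollary \ref{cor}. Longer auxiliary proofs are in the appendix.

\section{Gaussian approximation of Poisson intensity estimation}\label{sec.ub}

We cut $[0,1]$ into blocks and rewrite the Poisson data on each block as slightly skewed white noise. We then remove as much of the skewness as a Markov kernel can, and finally assemble the blocks.

\subsection{Localization and rescaling}\label{sec.blocks}

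Fix an integer $L$ and a constant $R_1>0$. Let $f\in\Theta$, and let $\bar f$ be a known function with $\bar f/f\to1$ uniformly. Put $b(x):=(\bar f(x)/(nR_1^2))^{1/(2\beta+1)}$. Divide $[0,1]$ into $m:=\lceil L^{-1}\int_0^1dx/b(x)\rceil$ \emph{blocks} $[x_{i-1},x_i]$ of equal mass under $dx/b(x)$, and define
\[
b_i:=\frac{x_i-x_{i-1}}L,\quad \lambda_i:=nb_i\bar f(x_{i-1}),\quad \eps_i:=\lambda_i^{-1/2},\quad F_i(t):=\frac{f(x_{i-1}+b_it)}{\bar f(x_{i-1})},\quad t\in[0,L].
\]
After rescaling, the data on block $i$ are a Poisson process with intensity $\lambda_iF_i$ in $\mE_n^P$, and $2\sqrt{\lambda_iF_i}+\xi$ in $\mE_n^G$. Different blocks are independent.

The following statements are uniform in $f$ and $i$. For $f\in\mH^\beta(M)$ we have $f(y)/f(x)\to1$ whenever $|y-x|\ll f(x)^{1/\beta}$. For $\beta>1$ this holds because $f^{1/\beta}$ is Lipschitz. By \eqref{eq.ass}, $b(x)\ll f(x)^{1/\beta}$ and $m\to\infty$. Hence $b_i\sim b(x)$ on block $i$, $\eps_i\sim R_1b_i^\beta/f(x_{i-1})\to0$ and $\eps_{i+1}\sim\eps_i$. With $\sigma_n^2:=\sum_i\eps_i^2$, it follows that
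\begin{align}\label{eq.sigma}
L\sigma_n^2\sim\int_0^1\frac{dx}{nb(x)^2f(x)}\sim R_1^{\frac4{2\beta+1}}I_n(f),\qquad \max_i\eps_i\ll\sigma_n.
\end{align}

\begin{lem}\label{lem.root}
We have $\|F_i-1\|_*\to0$ and $|F_i|_\beta=O(\eps_i)$. If $\beta$ is not an integer, then $|2\sqrt{\lambda_iF_i}|_\beta\le R/R_1+o(1)$. For integer $\beta$, this holds with a constant $C(\beta,M)$ in place of $R$.
\end{lem}

\begin{proof}
Write $F=F_i$ and $\eps=\eps_i/R_1$. Then $F\to1$ uniformly, $|F|_\beta\le(1+o(1))R\eps$, and $\|F^{(j)}\|_\infty\le C\eps^{j/\beta}$ for $1\le j\le k$. This gives the first two claims, and the third if $k=0$. For $k\ge1$, $(2\sqrt F)^{(k)}$ equals $F^{-1/2}F^{(k)}$ plus a linear combination of terms $F^{1/2-r}F^{(j_1)}\cdots F^{(j_r)}$ with $r\ge2$ and $j_1+\dots+j_r=k$. Between two points $s$ and $t$, the increment of $F^{(k)}$ contributes at most $(1+o(1))R\eps|t-s|^\alpha$. The increments of all other factors contribute at most $C(\beta,M)\eps^{(k+1)/\beta}|t-s|$. The exponent $(k+1)/\beta$ exceeds one unless $\beta$ is an integer, in which case it and $\alpha$ both equal one.
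\end{proof}

\subsection{Rewriting a Poisson block as skewed white noise}

Let $W_j^l\subset L^2[0,L]$ consist of the functions that are polynomials of degree at most $l$ on each dyadic cell of length $2^{-j}$. Write $T_j:=T_{W_j^{2k}}$ and $T_j^0:=T_{W_j^0}$. Summing over the cells $I$ of level $J$,
\[
T_J^0=\frac{2^{J/2}}{12}\sum_IH_3\big(\xi(2^{J/2}\mathbf 1_I)\big).
\]
Put $t_\eps:=T_J^0\,\mathbf 1(|T_J^0|\le\eps^{-1/2})$, an odd function of $\xi=Y-h$. For $\eps<1$, define the probability measure $\widetilde Q_h:=(1-\eps t_\eps)Q_h$.

\begin{prop}\label{prop.couple}
Fix $L$ and $J$. Let $\lambda=\eps^{-2}\to\infty$ and $\|F-1\|_*+\|G-1\|_*\to0$, and put $h:=2\sqrt\lambda(\sqrt F-\sqrt G)$. Let $P$ be the law of a Poisson process on $[0,L]$ with intensity $\lambda F$. There are Markov kernels $K,K'$, which may depend on $G$ but not on $F$, such that
\[
H(KP,\widetilde Q_h)+H(P,K'\widetilde Q_h)\le\eps\Big\{C\sqrt L\,2^{-J(\gamma-1/2)}\big(\|h\|_*+\|h\|_*^2\big)+o(1)\Big\},
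\]
where $C$ depends only on $\beta$.
\end{prop}

The proof is in Appendix \ref{sec.proofs}.

\subsection{Markov kernels close to the identity}

The definitions in this subsection apply to white noise on any separable Hilbert space. A \emph{generator} is a finite list of pairs $(\omega_l,z_l)$. Here $z_l$ is a vector, and $\omega_l\ge0$ is a bounded continuous function of finitely many coordinates $Y(e)$. For small $\eps$, let $K_\eps$ be the kernel that moves $Y$ to $Y+z_l$ with probability $\eps\omega_l(Y)$ and otherwise leaves it unchanged. By the Cameron--Martin formula, $K_\eps Q_h=(1+\eps s_h)Q_h$ with \emph{score}
\[
s_h=s_h(\xi):=\sum_l\Big\{\omega_l(h+\xi-z_l)e^{\xi(z_l)-\|z_l\|^2/2}-\omega_l(h+\xi)\Big\}.
\]
Equivalently,
\begin{align}\label{eq.adj}
\E[s_h\,g(Y)]=\sum_l\E\big[\omega_l(Y)\{g(Y+z_l)-g(Y)\}\big].
\end{align}
Scores form a convex cone. Each is centered, continuous in $h$ as an element of $L^2$, and bounded in $L^4$ uniformly in $h$. The Cameron--Martin formula also gives, for bounded $t$,
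\begin{align}\label{eq.compose}
K_\eps\big((1-\eps t)Q_h\big)=\big(1+\eps(s_h-t)+r\big)Q_h,\qquad \|r\|_4\le C\eps^2\|t\|_\infty,
\end{align}
where $C$ depends only on the generator.

A family $(D_h)_h$ is \emph{attainable} if for every $\eta>0$ there is a score with $\|s_h-D_h\|_2\le\eta(1+\|h\|)^4$ for all $h$. In a finite problem, acting on $Y+z_l$ instead of $Y$ cannot increase the posterior expected utility. Therefore \eqref{eq.adj} gives
\begin{align}\label{eq.weak}
\E[UD_h]\le0\quad\text{for every attainable family}.
\end{align}
For vectors $e_1,e_2,e_3$, write $\xi_i=\xi(e_i)$ and $h_i=\langle h,e_i\rangle$, and consider
\begin{align}\label{eq.drift}
[e_1,e_2,e_3]+h_2\big(\xi_1\xi_3-\langle e_1,e_3\rangle\big)+h_3\big(\xi_1\xi_2-\langle e_1,e_2\rangle\big)+h_2h_3\xi_1.
\end{align}
A finite linear combination of such families is called a \emph{drift}.

\begin{lem}\label{lem.drift}
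Every drift is attainable.
\end{lem}

\begin{proof}
By linearity in $e_1$, it suffices to treat \eqref{eq.drift}. This equals $v\xi_1-\partial v$, where $v:=Y(e_2)Y(e_3)-\langle e_2,e_3\rangle$ and $\partial$ is the derivative in direction $e_1$. Put $v_p:=p\tanh(v/p)$. Since $|v_p-v|\le v^2/p$ and $|\partial v_p-\partial v|\le|v\,\partial v|/p$, replacing $v$ by $v_p$ costs at most $C(1+\|h\|)^4/p$ in $L^2$. Take the generator with pairs $(N(p+v_p),e_1/N)$ and $(Np,-e_1/N)$. By Taylor's formula, its score is within $C_p(1+\|h\|)^2/N$ of $v_p\xi_1-\partial v_p$. Choose $p$ and then $N$ large.
\end{proof}

Thus a Wick product can be removed almost entirely if two of its three factors carry little signal. This takes care of high frequencies.

\begin{lem}\label{lem.uv}
For $0\le j\le J$ there are drifts $D,D'$ such that, with $C=C(\beta)$,
\begin{align*}
\|T_J-T_j-D_h\|_2&\le C\sqrt L\,2^{-j(\beta-1/2)}\qquad\text{if }|h|_\beta\le1,\\
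\|T_J-T_J^0-D_h'\|_2&\le C\sqrt L\,2^{-J(\gamma-1/2)}(1+|h|_\gamma)^2.
\end{align*}
\end{lem}

\begin{proof}
On each cell of length $w=2^{-j}$, choose an orthonormal basis of the restriction of $W_{j+1}^{2k}$ that begins with the Legendre polynomials of degrees $0,\dots,2k$. We take rescaled copies of one fixed basis. Call its first $k+1$ elements \emph{low}. The contribution of the cell to $T_{j+1}-T_j$ is a sum over triples that contain a function orthogonal to all polynomials of degree at most $2k$. The coefficients are $O(w^{-1/2})$, and they vanish if the other two functions are low. Each remaining triple can therefore be ordered so that $e_2$ and $e_3$ are not low. Then $|h_2|+|h_3|\le Cw^{\beta+1/2}$ by Taylor's formula, and replacing the Wick products by \eqref{eq.drift} produces an error of $L^2$-norm at most $Cw^\beta$. The errors of the $L/w$ cells are independent and centered, so their sum has norm at most $C\sqrt L\,w^{\beta-1/2}$. Summing over the levels gives the first bound.

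For the second, use the Legendre basis of $W_J^{2k}$ and call only the constants low. A triple with exactly two constants has coefficient zero, and the other basis functions satisfy $|\langle h,e\rangle|\le|h|_\gamma2^{-J(\gamma+1/2)}$. The same argument applies.
\end{proof}

We use two standard facts about Wick products \cite[Chapters 3 and 4]{J97}. The linear map $e_1\otimes e_2\otimes e_3\mapsto[e_1,e_2,e_3]$ has norm $\sqrt6$. Also, the conditional expectation of a Wick product given jointly Gaussian variables is the Wick product of the conditional expectations of its factors.

\begin{lem}\label{lem.kappa}
In every finite problem, $\E[UT_J^0]\to\E[UT_V]$ as $J\to\infty$, and
\begin{align}\label{eq.dualj}
\big|\E[U(T_V-T_j)]\big|\le C\sqrt L\,2^{-j(\beta-1/2)}\Std(U).
\end{align}
Moreover, $0<\kappa_\beta<\infty$.
\end{lem}

\begin{proof}
The variable $U$ depends only on $h$ and the restriction $\xi|_V$. If $(v_i)$ is an orthonormal basis of $V$ and $\Pi$ is the projection on a space $W$, then
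\[
\E\big[T_W\,\big|\,\xi|_V\big]=\frac1{12}\sum_{i,j,l}\Big(\int\Pi v_i\,\Pi v_j\,\Pi v_l\Big)[v_i,v_j,v_l].
\]
The $v_i$ are continuous, so $\Pi v_i\to v_i$ uniformly for $W=W_J^0$ and for $W=W_J^{2k}$. Hence $\E[UT_J^0]$ and $\E[UT_J]$ both tend to $\E[UT_V]$. By \eqref{eq.weak}, applied with both signs, $\E[UD_h]=0$ for every drift. Lemma \ref{lem.uv} and the Cauchy--Schwarz inequality now give \eqref{eq.dualj}. Taking $j=0$ and using $\|T_0\|_2\le C\sqrt L$ shows that $\kappa_\beta<\infty$.

For positivity, choose $g\in\mK_1$ with $\int g^3\ne0$ and put $d=\|g\|$. Give $\pm g$ unequal positive prior weights $\pi_\pm$, and let the utility be one for guessing the sign correctly and zero otherwise. The Bayes rule thresholds $Y(g/d)$ at the point $c\ne0$ where $\pi_+\phi(c-d)=\pi_-\phi(c+d)=:p$. Since $\int_x^\infty H_3\phi=(x^2-1)\phi(x)$, we find $\E[UH_3(\xi(g/d))]=-4pcd$. Thus $\E[UT_V]\ne0$.
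\end{proof}

\subsection{The best kernel for a block}

Scores can be transported by contractions. Let $S$ be a linear map with $\|S\|\le1$ into a finite-dimensional Hilbert space $V$. With $\xi'$ an independent standard normal vector in $V$, the vector $\widetilde\xi:=S\xi+(\mathrm{Id}-SS^*)^{1/2}\xi'$ is standard normal in $V$. If $s$ is a score on $V$, then
\begin{align}\label{eq.transport}
h\mapsto\E\big[s_{Sh}(\widetilde\xi)\,\big|\,\xi\big]\quad\text{is a score on the domain of }S.
\end{align}
To see this, replace each pair $(\omega,z)$ by $(\bar\omega,S^*z)$, where $\bar\omega(y):=\E\,\omega(Sy+(\mathrm{Id}-SS^*)^{1/2}\xi')$. Since $\xi-S^*\widetilde\xi$ is independent of $\widetilde\xi$, we may apply \eqref{eq.adj} conditionally on it. For bounded $g$ this gives
\[
\E\big[s_{Sh}(\widetilde\xi)g(\xi)\big]=\sum\E\big[\omega(Sh+\widetilde\xi)\{g(\xi+S^*z)-g(\xi)\}\big]=\sum\E\big[\bar\omega(h+\xi)\{g(\xi+S^*z)-g(\xi)\}\big],
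\]
which is \eqref{eq.transport}.

The next two lemmas are proved in Appendix \ref{sec.proofs}. The first is a converse of \eqref{eq.weak}. The second allows us to pass from $\mK_L$ to a H\"older ball without boundary conditions, at no cost in the constant.

\begin{lem}\label{lem.dual}
Let $V\subset L^2[0,L]$ be finite-dimensional and suppose that $\mK:=V\cap\mK_L$ has non-empty interior in $V$. Let $t$ be a square integrable function of $\xi|_V$ such that $\E[Ut]\le\sigma\|U\|_2$ in every finite problem with prior on $\mK$. Then $\inf_s\sup_{h\in\mK}\|s_h-t\|_2\le\sigma$, where the infimum is over scores on $V$.
\end{lem}

\begin{lem}\label{lem.filter}
There is a constant $c_\beta\in(0,1]$, equal to one for non-integer $\beta$, with the following property. For all $j\ge0$ and $\eta>0$, there are an integer $L$ and a finite rank operator $S$ on $L^2[0,L]$ with $\|S\|\le1$ such that
\begin{itemize}
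\item[(i)] the range of $S$ consists of smooth functions with integral zero and compact support in $(0,L)$;
\item[(ii)] $Sh\in\mK_L$ for every $h:[0,L]\to\R$ with $|h|_\beta\le c_\beta$;
\item[(iii)] $\sum_e\|S^*e-e\|^2\le\eta L$, the sum being over the Legendre basis of $W_j^{2k}$.
\end{itemize}
\end{lem}

\begin{prop}\label{prop.best}
For every $\eta>0$ there is an $L$ such that the following holds. For every $\eta'>0$, all sufficiently large $J$ and either sign, there is a score on $L^2[0,L]$ with
\[
\|s_h\mp T_J^0\|_2\le(\kappa_\beta+\eta)\sqrt L+\eta'(1+\|h\|_*)^4\qquad\text{whenever }|h|_\beta\le c_\beta.
\]
\end{prop}

\begin{proof}
The two signs are treated identically, and we approximate $+T_J^0$. Choose $j$ such that $C2^{-j(\beta-1/2)}\le\eta/4$ in both Lemma \ref{lem.uv} and \eqref{eq.dualj}. Apply Lemma \ref{lem.filter} with a small $\eta_1$ in place of $\eta$. Let $V$ be the range of $S$ and put $t:=\E[T_j\mid\xi|_V]$. By (i), $V\cap\mK_L$ is a neighbourhood of zero in $V$. By \eqref{eq.kappa} and \eqref{eq.dualj}, Lemma \ref{lem.dual} applies with $\sigma=(\kappa_\beta+\eta/4)\sqrt L$. Using (ii), \eqref{eq.transport} and Jensen's inequality, we obtain a score $s^0$ on $L^2[0,L]$ with
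\[
\big\|s_h^0-\E[t(\widetilde\xi)\mid\xi]\big\|_2\le(\kappa_\beta+\eta/2)\sqrt L\qquad\text{if }|h|_\beta\le c_\beta.
\]
Let $\mathbf t$ be the symmetric coefficient tensor of $T_j$. Then $\E[t(\widetilde\xi)\mid\xi]$ has coefficient tensor $(S^*)^{\otimes3}\mathbf t$. Viewed as a map from $W_j^{2k}$ to $W_j^{2k}\otimes W_j^{2k}$, $\mathbf t$ is a direct sum of identical maps, one for each cell. Its operator norm $C_j$ is therefore independent of $L$. Changing one tensor factor at a time and using $\|S\|\le1$ and (iii),
\[
\big\|\E[t(\widetilde\xi)\mid\xi]-T_j\big\|_2\le3\sqrt6\,C_j\sqrt{\eta_1L}\le\eta\sqrt L/4
\]
if $\eta_1$ was chosen small enough. Finally, add to $s^0$ a score approximating the drift $D-D'$ of Lemma \ref{lem.uv}. The first error in that lemma is at most $\eta\sqrt L/4$. The second, for large $J$, and the approximation error from Lemma \ref{lem.drift} can each be made smaller than $\eta'(1+\|h\|_*)^4/2$.
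\end{proof}

\subsection{Completion of the proof of Theorem \ref{thm.ub}}

The function $\bar f$ and the reference intensities $G$ have to be estimated. The following lemma is proved in Appendix \ref{sec.glob}.

\begin{lem}\label{lem.pilot}
Fix $\tau>0$, $L$ and $R_1$. In each of $\mE_{\tau n}^P$ and $\mE_{\tau n}^G$ there are estimators $\bar f$ and $(G_i)$, taking countably many values, such that the following holds uniformly in $f\in\Theta$. For some $\zeta_n\to0$, the event $\Omega:=\{\|\bar f/f-1\|_\infty\le\zeta_n\}$ has probability $1-o(I_n(f))$. On $\Omega$, each $\sqrt{G_i}$ is a polynomial of degree at most $k$, $\max_i\|G_i-1\|_*\to0$ uniformly, and $h_i:=2\sqrt{\lambda_i}(\sqrt{F_i}-\sqrt{G_i})$ satisfies
\[
\E\big[\|h_i\|_*^8\,\big|\,\bar f\,\big]\le C(\beta,M,R_1,L,\tau).
\]
\end{lem}

The theorem is trivial if $I_n\to\infty$, so by passing to subsequences we may assume that $I_n$ is bounded. It then suffices to prove the bound up to an additive error that is an arbitrarily small multiple of $\sqrt{I_n}$. Take any $R_1>R$ if $\beta$ is not an integer, and $R_1>C(\beta,M)/c_\beta$ otherwise. By Lemma \ref{lem.root}, the functions in Lemma \ref{lem.pilot} then satisfy $|h_i|_\beta\le c_\beta$ on $\Omega$ for large $n$. We pass through the mixed experiment
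\[
\mathcal M_n:=\mE_{\tau n}^P\otimes\mE_{(1-\tau)n}^G,\qquad 0<\tau\le1/4.
\]

{\it (I): Comparison of $\mE_n^P$ and $\mathcal M_n$.} Write $\mE_n^P$ as $\mE_{\tau n}^P\otimes\mE_{(1-\tau)n}^P$. Fix $\eta$ and take $L$ from Proposition \ref{prop.best}. We keep the first factor, compute the estimators of Lemma \ref{lem.pilot} from it, and build blocks for sample size $(1-\tau)n$. The second factor is transformed block by block, with an arbitrary kernel if the construction is undefined. The resulting total variation distance is the expectation of the conditional distance given the first factor. The event $\Omega^c$ contributes $o(\sqrt{I_n})$, so we work on $\Omega$. Subtracting the known function $2\sqrt{\lambda_iG_i}$ turns the Gaussian data on block $i$ into an observation from $Q_{h_i}$.

To go from Poisson to Gaussian data, apply $K$ from Proposition \ref{prop.couple} and then $K_{\eps_i}$, using the score of Proposition \ref{prop.best} that approximates $T_J^0$. By \eqref{eq.compose},
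\[
K_{\eps_i}\widetilde Q_{h_i}=(1+\eps_iX_i)Q_{h_i},\qquad \|X_i-(s_{h_i}-T_J^0)\|_4\to0.
\]
In the other direction, apply $K_{\eps_i}$ with the score that approximates $-T_J^0$, and then $K'$. Here
\[
K_{\eps_i}Q_{h_i}=(1+\eps_iX_i)\widetilde Q_{h_i},\qquad X_i=\frac{s_{h_i}+t_{\eps_i}}{1-\eps_it_{\eps_i}}.
\]
In both cases the $X_i$ are centered under the measure on the right, are bounded in $L^4$ uniformly in $h_i$, and satisfy
\[
\|X_i\|_2\le(\kappa_\beta+\eta)\sqrt L+\eta'(1+\|h_i\|_*)^4+o(1).
\]
For $J$ large, the error in Proposition \ref{prop.couple} is at most $\eps_i\{\eta'(1+\|h_i\|_*)^4+o(1)\}$. We combine these errors by subadditivity of $H^2$, and we apply Lemma \ref{lem.prod}(i) to the $X_i$. Since $\Psi$ is $1$-Lipschitz, the conditional total variation distance is at most
\begin{align}\label{eq.cond}
\Psi\big((\kappa_\beta+\eta)\sqrt L\,\sigma_n\big)+2\eta'\Big(\sum_i\eps_i^2(1+\|h_i\|_*)^8\Big)^{1/2}+o(\sigma_n).
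\end{align}
Given $\bar f$, the middle term has expectation at most $C\eta'\sigma_n$, where $C$ does not depend on $\eta'$. As $\eta'$ is arbitrary, \eqref{eq.sigma} yields
\begin{align}\label{eq.step1}
\Delta(\mE_n^P,\mathcal M_n)\le\Psi\Big((\kappa_\beta+\eta)R_1^{\frac2{2\beta+1}}\sqrt{I_n/(1-\tau)}\Big)+o\big(\sqrt{I_n}\big).
\end{align}

{\it (II): Comparison of $\mathcal M_n$ and $\mE_n^G$.} Transforming the remaining Poisson factor on its own would cost another multiple of $\sqrt{I_n}$. We avoid this by transforming it jointly with Gaussian data. Split the Gaussian factor into parts of sizes $n/4$, $n/4$ and $(1/2-\tau)n$. Use the first for the estimators of Lemma \ref{lem.pilot}, with $L=1$ and blocks built for sample size $n/4$. The moment bound in that lemma is then independent of $\tau$. The third part is left untouched.

Put $c:=2\sqrt\tau\le1$. On block $i$, the second part gives $Y_2=h_i+\xi_2$, and the Poisson factor has intensity $c^2\lambda_iF_i$. Proposition \ref{prop.couple} relates the latter to the law of $Y_1=ch_i+\xi_1$ multiplied by $1-(\eps_i/c)t_{\eps_i/c}(\xi_1)$. The Hellinger error is at most
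\[
\eps_i\big\{C2^{-J(\gamma-1/2)}(\|h_i\|_*+\|h_i\|_*^2)+o(1)\big\}.
\]
Regard $(Y_1,Y_2)$ as white noise on $L^2[0,1]\oplus L^2[0,1]$ with mean $(ch_i,h_i)$. For a unit vector $e$, put $e_1=(e,0)$, $e_2=(0,e)$ and $z=e_1-ce_2$. Then
\[
[e_1,e_1,e_1]=[z+3ce_2,z,z]+3c^2[z,e_2,e_2]+c^3[e_2,e_2,e_2].
\]
Since $z$ is orthogonal to the mean, the first term on the right coincides with a drift \eqref{eq.drift}. By Lemma \ref{lem.drift}, for either sign there is therefore a score within $L^2$-distance $C_Jc(1+\|h_i\|_*)^4$ of $\pm c^{-1}T_J^0(\xi_1)$. Arguing as for \eqref{eq.cond}, and recombining the Gaussian parts by sufficiency, we obtain
\[
\Delta(\mathcal M_n,\mE_n^G)\le\big(C2^{-J(\gamma-1/2)}+C_J\sqrt\tau+o(1)\big)\sqrt{I_n}.
\]
Here $C$ is independent of $J$ and $\tau$, $C_J$ is independent of $\tau$, and $J$ is unrelated to the level used in (I). Choosing $J$ large and then $\tau$ small makes the factor in front of $\sqrt{I_n}$ arbitrarily small. Add this bound to \eqref{eq.step1}, let $\eta\downarrow0$, and let $R_1\downarrow R$ if $\beta$ is not an integer. This proves Theorem \ref{thm.ub}.\qed

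\section{Heuristics for the exact asymptotics}\label{sec.heur}

This section is not used in the proofs. For $N$ Poisson with large mean $\lambda$, the variable $2\sqrt{N+1/4}$ has mean $2\sqrt\lambda$ and variance one up to $O(1/\lambda)$, but third cumulant about $-1/(2\sqrt\lambda)$. The corresponding Edgeworth term is $-H_3/(12\sqrt\lambda)$, which explains $T_V$. A kernel close to the identity can cancel the part of this term that lies in the cone of scores. What remains has norm $\kappa_\beta\sqrt L$ on a long block. The blocks are independent, so the log-likelihood ratio between simulated and true data is approximately normal with variance $v^2=\kappa_\beta^2L\sigma_n^2$. The total variation distance is then $\Psi(v)$.

The residual of the projection on the cone of scores is a utility function under which it never pays to misreport the observation. Such a function is a proper scoring rule \cite{GR07}, and it provides the decision problem for the lower bound. The two deficiencies agree because the Edgeworth term is odd and the H\"older ball is symmetric.

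For non-integer $\beta$, a smooth density uses up none of the H\"older constraint on short scales. For integer $\beta$, its derivative of order $\beta$ shifts the set of admissible local perturbations. We therefore expect the exact answer for integer $\beta$ to involve $f^{(\beta)}$ as well as $f$.

\section{Lower bounds for the Le Cam deficiencies}\label{sec.lb}

We place an independent copy of a nearly optimal finite problem on each block. The global utility is an increasing function of a weighted sum of the block utilities. Its Bayes rule need not act block by block, and the main step is to show that this does not affect the leading term.

\begin{proof}[Proof of Theorem \ref{thm.lb}]
Fix $R_1<R_*$ and $0<\eta<\kappa_\beta$. By \eqref{eq.kappa} and Lemma \ref{lem.kappa}, there is a finite problem with $\Std(U)=1$ such that, for all large $J$,
\[
\mu:=\pm\E[UT_J^0]\ge(\kappa_\beta-\eta)\sqrt L.
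\]
We take the plus sign for $\delta(\mE_n^P,\mE_n^G)$ and the minus sign for $\delta(\mE_n^G,\mE_n^P)$. Build the blocks of Section \ref{sec.blocks} from $f=\bar f=f_n$, and write $G_i$ for the rescaled version of $f_n$ on block $i$.

By passing to subsequences, we may assume that $I_n(f_n)$ converges in $[0,\infty]$. If the limit is finite, we use all blocks. Otherwise we fix an arbitrarily large $A_0$, independent of $\eta$, and use only as many blocks as are needed for $L\sum_i\eps_i^2\to A_0^2$. Sums and products now run over the blocks in use. In both cases $\sigma_n:=(\sum_i\eps_i^2)^{1/2}$ has a finite limit $\sigma$, and the weights $w_i:=\eps_i/\sigma_n$ tend to zero uniformly.

{\it The test densities.} For $h_i$ in the support of the prior, put
\[
f:=f_n+g,\qquad g(x):=\sum_iR_1b_i^\beta h_i\Big(\frac{x-x_{i-1}}{b_i}\Big).
\]
Then $\int g=0$ and $|g^{(j)}|\le Cb^{\beta-j}\ll f_n^{1-j/\beta}$ for $j\le k$. The boundary condition in $\mK_L$ gives $|g|_\beta\le R_1$. If $R_*=R-R'$, it follows that $f\in\Theta$ for large $n$.

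Suppose instead that $(f_n)$ is smooth, $\alpha<1$ and $R_*=R$. If $|x-y|\ge A(b(x)\vee b(y))$, then
\[
|f^{(k)}(x)-f^{(k)}(y)|\le\big(|f_n|_\beta+CA^{-\alpha}\big)|x-y|^\alpha\le R|x-y|^\alpha
\]
for a large constant $A$ and large $n$. For all other pairs, smoothness gives
\[
|f_n^{(k)}(x)-f_n^{(k)}(y)|\le C|x-y|^\alpha\big(|x-y|/f_n(x)^{1/\beta}\big)^{1-\alpha}=o(|x-y|^\alpha),
\]
so the increment of $f^{(k)}$ is at most $(R_1+o(1))|x-y|^\alpha$. Again $f\in\Theta$ for large $n$.

{\it Reduction to a common sample space.} We restrict both experiments to these densities. The unused blocks carry no information. On block $i$, the rescaled density is $F_i=G_i+(1+o(1))\eps_ih_i$, where the factor $1+o(1)$ is a constant. Hence $h_i':=2\sqrt{\lambda_i}(\sqrt{F_i}-\sqrt{G_i})$ satisfies $\|h_i'-h_i\|_*\to0$. For $J$ fixed and large enough, Proposition \ref{prop.couple} shows that the Poisson experiment is eventually within Le Cam distance $\eta\sigma_n$ of $\bigotimes_i\widetilde Q_{h_i'}$. The Gaussian experiment is equivalent to $\bigotimes_iQ_{h_i'}$.

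Call the one of these two product experiments from which we simulate the \emph{source}, and the other the \emph{target}. Let $\delta_n'$ be the corresponding deficiency. Draw the $h_i$ independently from the prior, and let $\P$ be the joint law of parameters and data $Y=(Y_i)$ in the source. The joint law in the target has density $\Lambda=\prod_i(1+\eps_iX_i)$ with respect to $\P$. Here $X_i=t_{\eps_i}/(1-\eps_it_{\eps_i})$ for the plus sign and $X_i=-t_{\eps_i}$ for the minus sign, both evaluated at $Y_i-h_i'$.

Let $\widehat a_i$ be a Bayes action for $u$ in block $i$ of the source. Let $\Gamma_i$ be the gap between the two largest posterior expected utilities. The law of $(h_i,Y_i)$ converges in total variation, uniformly in $i$, to the law of $(h,Y)$ in the finite problem. The posterior weights therefore converge in probability. Since the limiting Bayes action is almost surely unique,
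\begin{align}\label{eq.gap}
\max_i\P\big(\widehat a_i\ne\widehat a(Y_i)\big)\to0,\qquad \lim_{t\downarrow0}\limsup_n\max_i\P(\Gamma_i\le t)=0.
\end{align}
The $X_i$ are bounded in $L^4$. It follows that $U_i:=u(h_i,\widehat a_i)-\E u(h_i,\widehat a_i)$ satisfies $\E U_i^2\to1$ and $\E[U_iX_i]\to\mu$, uniformly in $i$.

{\it The global decision problem.} For a vector of actions $a=(a_i)$, put
\[
Z(a):=\sum_iw_i\big\{u(h_i,a_i)-\E u(h_i,\widehat a_i)\big\},\qquad Z:=\sum_iw_iU_i.
\]
Let $\psi:\R\to(0,1)$ be increasing and Lipschitz with $\psi(-\infty)=0$. Let $a^*(Y)$ be a Bayes rule in the source for the utility $\psi(Z(a))$, and write $Z^*:=Z(a^*(Y))$. Applying a Markov kernel to the source data and then using $a^*$ gives expected utility at most $\E\psi(Z^*)$. Using $a^*$ on the target data gives $\E[\psi(Z^*)\Lambda]$. Therefore
\begin{align}\label{eq.bayes}
\delta_n'\ge\E\big[\psi(Z^*)(\Lambda-1)\big].
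\end{align}

We claim that $\psi(Z^*)-\psi(Z)\to0$ in probability. Given $Y$, the $h_i$ are independent, so $Z$ and $Z^*$ have conditional variances bounded by a constant. Moreover,
\[
\mathcal R:=\E[Z-Z^*\mid Y]\ge\sum_iw_i\Gamma_i\mathbf 1(a_i^*\ne\widehat a_i)\ge0.
\]
On the event $|\E[Z\mid Y]|\le A$, Chebyshev's inequality and the optimality of $a^*$ give
\[
0<c(A)\le\E[\psi(Z)\mid Y]\le\E[\psi(Z^*)\mid Y]\le\psi(A-\mathcal R/2)+C/\mathcal R^2.
\]
Thus $\mathcal R$ is bounded on this event. As $\E Z^2\to1$, $\mathcal R$ is tight. For any $t>0$, the conditional variance of $Z-Z^*$ is at most
\[
C\sum_iw_i^2\mathbf 1(a_i^*\ne\widehat a_i)\le C\sum_iw_i^2\mathbf 1(\Gamma_i\le t)+Ct^{-1}\mathcal R\max_iw_i.
\]
By \eqref{eq.gap} it tends to zero in probability, so $Z^*=Z-\mathcal R+o_\P(1)$. Optimality now gives $\E[\psi(Z)-\psi(Z-\mathcal R)]\le o(1)$. The integrand is non-negative, and the claim follows.

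By Lemma \ref{lem.prod}(i), $\|\Lambda-1\|_2=O(\sigma_n)$. Replacing $Z^*$ by $Z$ in \eqref{eq.bayes} therefore costs only $o(\sigma_n)$, however quickly $\sigma_n$ may tend to zero. Lemma \ref{lem.prod}(ii) gives
\[
\delta_n'\ge\E\big[\psi(Z_0+\mu\sigma_n)-\psi(Z_0)\big]-o(\sigma_n),\qquad Z_0\text{ standard normal}.
\]
Let $\psi$ approach the indicator of $(\mu\sigma/2,\infty)$ after taking $n\to\infty$. This yields $\delta_n'\ge\Psi(\mu\sigma_n)-o(\sigma_n)$. For $\sigma=0$, we use here that the expectation is asymptotic to $\mu\sigma_n\E[Z_0\psi(Z_0)]$, and that $\E[Z_0\mathbf 1(Z_0>0)]=\Psi'(0)$. Altogether,
\[
\delta_n\ge\Psi\big((\kappa_\beta-\eta)\sqrt L\,\sigma_n\big)-(\eta+o(1))\sqrt L\,\sigma_n.
\]
If $I_n(f_n)$ is bounded, use \eqref{eq.sigma} and let $\eta\downarrow0$ and $R_1\uparrow R_*$. Otherwise, let $\eta\downarrow0$ and then $A_0\to\infty$ to obtain $\delta_n\to1$.
\end{proof}

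\begin{proof}[Proof of Corollary \ref{cor}]
(i) The conditions $\int|f|=1$ and $|f|_\beta\le R$ bound $f,\dots,f^{(k)}$, by Taylor's formula and the equivalence of norms on polynomials. Since $f\ge\rho$, \eqref{eq.ass} holds for some $M$. Given $f\in\Sigma(\rho)$, extend it to $\R$ by continuing $f^{(k)}$ as a constant on each side. Mollify, and add a constant to restore the integral over $[0,1]$. The result $g$ is smooth, satisfies $|g|_\beta\le R$, and is as close to $f$ in supremum norm as we wish. If it is close enough, $(1-\eta)g+\eta$ has minimum larger than $\rho$ and defines a constant smooth interior sequence. Letting $\eta\downarrow0$ verifies the condition of Theorem \ref{thm.main}. Finally, $\Psi(x)\sim x/\sqrt{2\pi}$ as $x\to0$.

(ii) Suppose first that $\rho_n\ge n^{-\beta/(\beta+1)}\log n$, so that \eqref{eq.ass} holds. For $f\in\Sigma(\rho_n)$, let $v$ be the measure of $\{f>\sqrt{\rho_n}\}$. If $v<1$, each component of this set has an endpoint at which $f=\sqrt{\rho_n}$. Hence
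\[
1-\sqrt{\rho_n}\le\int(f-\sqrt{\rho_n})_+\le\frac{Rv^{\beta+1}}{\beta+1}.
\]
In all cases $1-v\le\ell_R+o(1)$, and so $\int f^{-q}\le(\ell_R+o(1))\rho_n^{-q}$.

Conversely, for $1-\ell_R<v<1$, the density proportional to $(v-x)_+^\beta$ has seminorm $(\beta+1)v^{-\beta-1}<R$. Mollifying and renormalizing gives a smooth density $g$ with $|g|_\beta<R$ that vanishes on a set of measure at least $\ell_R-\eta$. With $\rho_n'=(1+\eta)\rho_n$, the sequence $f_n=\rho_n'+(1-\rho_n')g$ is smooth and interior, and $\int f_n^{-q}\ge(\ell_R-\eta)(\rho_n')^{-q}$. Theorem \ref{thm.main} now gives the assertion. At $\rho_n=n^{-\beta/(\beta+1)}\log n$ both sides tend to one, so smaller $\rho_n$ are covered by monotonicity.
\end{proof}

\appendix
\section*{Appendix}

\section{Proofs for Section \ref{sec.ub}}\label{sec.proofs}

\begin{proof}[Proof of Proposition \ref{prop.couple}]
{\it (i): A single count.} Let $N$ be Poisson with mean $\mu\to\infty$, and let $\zeta$ be independent of $N$ with triangular density on $[-1,1]$. For $x=(j-\mu)/\sqrt\mu$ with $|x|\le3\log\mu$, Stirling's formula gives
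\[
\sqrt\mu\,\P(N=j)=\phi(x)\Big\{1+\frac{H_3(x)}{6\sqrt\mu}+O\Big(\frac{\log^6\mu}\mu\Big)\Big\}.
\]
The density of $N+\zeta$ interpolates these probabilities linearly. Rounding $N+\zeta$ to the nearest integer averages them with weights $\frac18,\frac34,\frac18$. Both operations preserve the expansion on $|x|\le2\log\mu$. The mass outside $|x|\le\frac12\log\mu$ is smaller than any power of $1/\mu$. Thus the rounded variable is within Hellinger distance $o(\mu^{-1/2})$ of $N$.

Put $r(y):=2\operatorname{sgn}(y+\frac14)|y+\frac14|^{1/2}$, and let $p_\mu$ be the density of $r(N+\zeta)-2\sqrt\mu$. The change of variables is $x=z+(z^2-1)/(4\sqrt\mu)$. The coefficient of $\phi(z)/\sqrt\mu$ in $p_\mu(z)$ is therefore
\[
\frac{H_3(z)}6-\frac{z(z^2-1)}4+\frac z2=-\frac{H_3(z)}{12}.
\]
Consequently,
\begin{align}\label{eq.edge}
\big\|\sqrt{p_\mu}-\sqrt\phi\,\big(1-H_3/(24\sqrt\mu)\big)\big\|_{L^2(\R)}=o(\mu^{-1/2}).
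\end{align}

{\it (ii): The fine levels.} Let $\nu(dx):=\lambda G(x)dx$ and $\varphi:=F/G$. Then $\varphi\to1$ uniformly and $\sqrt\varphi=1+\eps h/(2\sqrt G)$, so $|\varphi|_\gamma\le C\eps\|h\|_*$. Starting from the cells $I$ of length $2^{-J}$, bisect every interval $D$ repeatedly into halves $D^\pm$ of equal $\nu$-mass. The functions
\[
e_I:=\sqrt{\lambda G/\nu(I)}\,\mathbf 1_I,\qquad \psi_D:=\sqrt{\lambda G/\nu(D)}\,(\mathbf 1_{D^+}-\mathbf 1_{D^-})
\]
form an orthonormal basis of $L^2[0,L]$. Here $D$ runs over the cells $I$ and all their descendants. An interval of generation $l$ has length at most $2^{1-J-l}$. With $o_D$ the oscillation of $\varphi$ on $D$, summing a geometric series gives
\begin{align}\label{eq.osc}
\sum_D\big(o_D^2+\nu(D)o_D^4\big)\le CL\eps^22^{-J(2\gamma-1)}\big(\|h\|_*^2+\|h\|_*^4\big).
\end{align}

Let $N_D$ be the number of points in $D$, $\mu_D$ its mean and $p_D:=\mu_{D^+}/\mu_D$. Then $|p_D-\frac12|\le Co_D$. Expanding $\sqrt\varphi$ about the $\nu$-average of $\varphi$ on $D$, respectively $I$, gives
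\begin{align}\label{eq.means}
\begin{split}
\langle h,\psi_D\rangle&=\sqrt{\mu_D}\,(2p_D-1)+O\big(\sqrt{\nu(D)}\,o_D^2\big),\\
\langle h,e_I\rangle&=2\sqrt{\mu_I}-2\sqrt{\nu(I)}+O\big(\sqrt{\nu(I)}\,o_I^2\big).
\end{split}
\end{align}
Following \cite{BCLZ}, set $Z_D:=\Phi^{-1}(B_{N_D}(N_{D^+}+\zeta_D))$. The $\zeta_D$ are independent and uniform on $[-\frac12,\frac12)$, and $B_N$ is the distribution function of a Bin$(N,\frac12)$ variable plus such a uniform variable. All counts, and hence the point process, can be recovered from $((N_I),(Z_D))$. Given the earlier generations, the $Z_D$ of one generation are independent. By Theorem 5 of \cite{BCLZ}, in the form of their (3.7), the squared Hellinger distance between the conditional law of $Z_D$ and $\mathcal N(y,1)$ is at most
\[
C\big\{(p_D-\tfrac12)^2+N_D(p_D-\tfrac12)^4+\big(y-\sqrt{N_D}(2p_D-1)\big)^2\big\}.
\]
Let $P'$ be the law obtained by keeping the $N_I$ and replacing the $Z_D$ by independent $\mathcal N(\langle h,\psi_D\rangle,1)$ variables. Telescope the Hellinger affinity over the generations and apply the Cauchy--Schwarz inequality, as in (3.3)--(3.8) of \cite{BCLZ}. This bounds the squared Hellinger distance between the law of $((N_I),(Z_D))$ and $P'$ by the sum over $D$ of the $L^2$-norms of the last display, with $y=\langle h,\psi_D\rangle$. The bound passes to infinitely many generations because Hellinger distances converge along increasing $\sigma$-fields. Now $\|N_D\|_2\le1+\mu_D$, and $\E(\sqrt{N_D}-\sqrt{\mu_D})^4\le4$ by Lemma 3 of \cite{BCLZ}. By \eqref{eq.means}, the sum is at most a constant multiple of \eqref{eq.osc}.

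{\it (iii): The kernels.} Let $K$ output the process with coordinates $Y(\psi_D)=Z_D$ and $Y(e_I)=r(N_I+\zeta_I')-2\sqrt{\nu(I)}$, where the $\zeta_I'$ are independent triangular variables. Let $Q'$ be the law produced in the same way from $P'$. Let $K'$ invert $r$, round to the nearest non-negative integer, and then recover the points. By (i) and (ii), $H(KP,Q')$ and $H(P,K'Q')$ satisfy the asserted bound. It remains to bound $H(Q',\widetilde Q_h)$.

Under $Q'$, the variable $Y(e_I)-\langle h,e_I\rangle$ has density $p_{\mu_I}$ shifted by some $d_I=O(\sqrt{\nu(I)}o_I^2)$. By \eqref{eq.edge}, removing the shift costs at most $C|d_I|+o(\eps)$ in Hellinger distance, and $\sum_Id_I^2$ is controlled by \eqref{eq.osc}. There is a fixed number of cells $I$, with $\mu_I\sim\lambda2^{-J}$ and $e_I\to2^{J/2}\mathbf 1_I$. After removing the shifts, the square root of the density with respect to $Q_h$ is therefore
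\[
\prod_I\Big(1-\frac{H_3(\xi(e_I))}{24\sqrt{\mu_I}}\Big)+o(\eps)=1-\frac\eps2T_J^0+o(\eps)\qquad\text{in }L^2(Q_h).
\]
The function $\sqrt{1-\eps t_\eps}$ has the same expansion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.dual}]
We identify $V$ with a Euclidean space, so that $\xi$ is a standard normal vector with density $\phi$. The set $\mK$ is compact and convex and contains zero. The functional $\int\|s_h-t\|_2^2\,\pi(dh)$ is convex and continuous in $s\in C(\mK,L^2)$. It is affine and weakly continuous in the Borel probability measure $\pi$ on $\mK$. By Sion's minimax theorem \cite{S58}, it suffices to bound its infimum over scores by $\sigma^2$ for each $\pi$. Since the integrand is non-negative, mixing in a small multiple of another prior shows that we may assume $\pi$ has full support.

In $L^2(\pi\otimes\phi)$, let $r=r(h,\xi)$ be $t$ minus its projection on the closure of the cone of scores. Then $\langle r,s\rangle\le0$ for all scores, and the infimum equals $\|r\|_2^2=\langle r,t\rangle$. We show that $r$ is an $L^2$-limit of variables $U$ from finite problems with priors on $\mK$ and noise $\xi$. The hypothesis then gives $\langle r,t\rangle\le\sigma\|r\|_2$, which proves the lemma.

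{\it (i): Smoothing.} For $0<\rho<1$, put $r_\rho(h,x):=\E\,r(h,\rho x+\sqrt{1-\rho^2}\,\xi')$. Then $r_\rho\to r$ in $L^2$ as $\rho\uparrow1$, and $r_\rho$ is continuous in $x$. The Cauchy--Schwarz inequality, applied to the Gaussian transition density, gives
\[
|r_\rho(h,x)|\le C_\rho\|r(h,\cdot)\|_2\exp\Big(\frac{\rho^2\|x\|^2}{2(1+\rho^2)}\Big).
\]
By \eqref{eq.transport} with $S=\rho\,\mathrm{Id}$, we have $\E[r_\rho(h,\xi)s_{\rho h}(\xi)]\le0$ for every score. Let $Y:=\rho h+\xi$ and $u_0(h,a):=r_\rho(h,a-\rho h)$ for $a\in V$. Then \eqref{eq.adj} gives
\[
\E\big[\omega(Y)\{u_0(h,Y+z)-u_0(h,Y)\}\big]\le0
\]
for all $z$ and all continuous $\omega\ge0$ with compact support. By continuity, $a=y$ maximizes $\E[u_0(h,a)\mid Y=y]$ for every $y$.

The posterior mean $m(y):=\E[h\mid Y=y]$ is injective, since its Jacobian is $\rho$ times the positive definite posterior covariance. For $\eta>0$, put
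\[
u(h,a):=u_0(h,a)-\eta\|h-m(a)\|^2,\qquad g(y,a):=\int u(h,a)\phi(y-\rho h)\,\pi(dh).
\]
The function $g$ is continuous, and $a=y$ is the unique maximizer of $g(y,\cdot)$. Moreover, $u(h,Y)\to r_\rho(h,\xi)$ in $L^2$ as $\eta\downarrow0$. Finally, $|u(h,a)|\le A(h)e^{c\|a\|^2}$ for some $c<1/4$ and $A\in L^2(\pi)$.

{\it (ii): Finitely many actions.} Restrict the actions to a finite net in the ball of radius $B$, and let $\widehat a$ be a Bayes rule. As the mesh tends to zero, $\widehat a(y)\to y$ whenever $\|y\|\le B$. By dominated convergence, $u(h,\widehat a(Y))\to u(h,Y)$ in $L^2$ on $\{\|Y\|\le B\}$. On the complement,
\[
\E\big[u(h,\widehat a(Y))^2\mathbf 1(\|Y\|>B)\big]\le\|A\|_2^2\,e^{2cB^2}\sup_{h\in\mK}\P(\|\rho h+\xi\|>B).
\]
This tends to zero as $B\to\infty$, because $2c<1/2$. We may thus fix a finite action set.

{\it (iii): A finite prior.} Merge actions whose utilities agree $\pi$-almost everywhere. For two remaining actions, $g(\cdot,a)-g(\cdot,a')$ is the Gaussian convolution of a non-zero signed measure. It is analytic and not identically zero, so $\widehat a(Y)$ is almost surely unique. Take nested finite partitions of $\mK$ with diameters tending to zero. Let $h^{(N)}$ be a fixed point of the cell of the $N$-th partition that contains $h$. Consider the finite problem with parameter $\rho h^{(N)}$ and with utility equal to the $\pi$-average of $u(\cdot,a)$ over that cell. These utilities converge to $u(\cdot,a)$ in $L^2(\pi)$, and the corresponding functions $g_N(\cdot,a)$ converge uniformly to $g(\cdot,a)$. Almost surely, the Bayes action at $\rho h^{(N)}+\xi$ therefore equals $\widehat a(Y)$ for all large $N$. Hence the variables $U$ of these problems converge in $L^2$ to $u(h,\widehat a(Y))$.
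\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.filter}]
We remove low frequencies with a filter averaged over many scales. The averaging keeps the H\"older seminorm from increasing by a constant factor.

Let $\theta$ be a smooth, compactly supported probability density with non-negative Fourier transform, and write $\theta_\ell:=\theta(\cdot/\ell)/\ell$. The operator $B_\ell:=(\mathrm{Id}-\theta_\ell*)^{k+1}$ is a contraction of $L^2(\R)$ that annihilates polynomials of degree at most $k$. It has the form $\mathrm{Id}-\vartheta_\ell*$ with $\vartheta$ smooth and compactly supported. If $h$ is defined on $\R$ and $|h|_\beta\le1$, Taylor's formula gives
\[
\|(B_\ell h)^{(i)}\|_\infty\le C\ell^{\beta-i}\quad(0\le i\le k),\qquad \|(\vartheta_\ell*h)^{(k+1)}\|_\infty\le C\ell^{\alpha-1}.
\]
An increment of $(B_\ell h)^{(k)}$ over a distance $t$ is therefore at most
\[
t^\alpha\Big\{1+C\min\big((t/\ell)^{1-\alpha},(\ell/t)^\alpha\big)\Big\}.
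\]
Define the contraction
\[
Bh:=\theta_{1/N}*\frac1N\sum_{l=N+1}^{2N}B_{2^l}h.
\]
For $\alpha<1$, the sum of the above minima over dyadic $\ell$ is bounded uniformly in $t$. Thus $|Bh|_\beta\le1+C/N$, and we set $c_\beta=1$. For $\alpha=1$ we get $|Bh|_\beta\le1+C=:1/c_\beta$. In both cases $Bh$ and its first $k$ derivatives are bounded by a constant $C_N$. By Plancherel's theorem, $B\to\mathrm{Id}$ strongly on $L^2(\R)$ as $N\to\infty$.

Next, fix a small $\eta_1>0$. Take $\chi_0\in C_c^\infty(0,1)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $[\eta_1,1-\eta_1]$. Put $\chi:=\chi_0(\cdot/L)$ and
\[
\Gamma g:=\chi\Big(g-\frac{\int\chi g}{\int\chi}\Big).
\]
This operator is self-adjoint with $0\le\Gamma\le\mathrm{Id}$, and $\int\Gamma g=0$. For $N$ fixed and $L$ large, $S_0h:=\Gamma Bh$ depends only on the restriction of $h$ to $[0,L]$. Extending by zero shows that $S_0$ is a contraction of $L^2[0,L]$, and its range satisfies (i). If $|h|_\beta\le c_\beta$ on $[0,L]$, we instead extend $h$ with the same seminorm. The product rule then gives
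\[
|S_0h|_\beta\le1+C/N+O(L^{-\alpha}),\qquad \|(S_0h)^{(k)}\|_\infty=O(1)\qquad\text{as }L\to\infty.
\]
The support of $\chi$ is at distance of order $L$ from the endpoints, so the boundary condition of $\mK_L$ holds with room to spare for large $L$.

The Legendre basis of $W_j^{2k}$ consists of translates of finitely many functions. For each basis element $e$ supported in $\{\chi=1\}$, we have $\|\Gamma e-e\|=O(L^{-1/2})$. Choosing $N$ and then $L$ large, we therefore achieve both $\langle S_0e,e\rangle>1-\eta_1$ for these $e$, and $|S_0h|_\beta\le1+\eta_1$ whenever $|h|_\beta\le c_\beta$.

Finally, let $\Pi_d$ be the projection of $L^2[0,L]$ on the polynomials of degree at most $d$. The operator $S_0$ is bounded from $L^2$ to $C^{k+2}$, and hence compact from $L^2$ to $C^{k+1}$. It follows that $S_0\Pi_d\to S_0$ in the latter operator norm. The ball $\{|h|_\beta\le1\}$ is bounded in $L^2$ modulo polynomials of degree at most $k$, on which $S_0\Pi_d-S_0$ vanishes for $d\ge k$. For large $d$, the operator $S:=(1-\eta_1)S_0\Pi_d$ thus satisfies (i) and (ii). It also satisfies $\langle Se,e\rangle\ge1-2\eta_1$ for all but a fraction $3\eta_1$ of the $(2k+1)2^jL$ basis elements. Since $\|S^*e-e\|^2\le2-2\langle Se,e\rangle$, (iii) holds if $\eta_1$ is small enough.
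\end{proof}

\section{Results for globalization}\label{sec.glob}

\begin{proof}[Proof of Lemma \ref{lem.pilot}]
Split the data into two independent halves. By \eqref{eq.ass}, we can choose equal bins whose width $w$ satisfies
\[
n^{-1/(\beta+1)}\ll w\ll\Big(\inf_{f\in\Theta}\inf_xf(x)\Big)^{1/\beta}.
\]
On each bin, $f$ is constant up to a factor $1+o(1)$, and $nwf\to\infty$. From the first half, let $\bar f$ be the histogram in the Poisson case. In the Gaussian case, let it be the square of the unbiased estimator of the bin average of $\sqrt f$. By Markov's inequality for fourth moments and $q<2$, the relative stochastic error on a bin exceeds $\zeta\le1$ with probability at most $C\zeta^{-4}(nwf)^{-2}\le C\zeta^{-4}(nwf)^{-q}$. The sum over all bins is at most
\[
C\zeta^{-4}w^{-1}\int_0^1(nwf)^{-q}=C\zeta^{-4}\big(nw^{\beta+1}\big)^{-\frac4{2\beta+1}}I_n(f).
\]
This is $o(I_n(f))$ if $\zeta\to0$ slowly enough.

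Now condition on $\bar f$, assume that $\Omega$ holds, and use the second half on block $i$. Let $\Pi_k$ be the projection on polynomials of degree at most $k$. By Lemma \ref{lem.root}, $\|F_i-\Pi_kF_i\|_*$ and $\|\sqrt{F_i}-\Pi_k\sqrt{F_i}\|_*$ are $O(\eps_i)$. The empirical Legendre coefficients give an unbiased estimator $p_i$ of $\Pi_k\sqrt{F_i}$ in the Gaussian case, and an unbiased estimator $\widehat F_i$ of $\Pi_kF_i$ in the Poisson case. In both cases the coefficient errors have eighth moments $O(\eps_i^8)$. In the Poisson case, put $p_i:=\Pi_k(\widehat F_i\vee0)^{1/2}$ and note that $|(\widehat F_i\vee0)^{1/2}-\sqrt{F_i}|\le2|\widehat F_i-F_i|$. By the equivalence of norms on polynomials, $\E\|p_i-\sqrt{F_i}\|_*^8=O(\eps_i^8)$ in both cases.

Let $\zeta_n'\to0$ be a deterministic bound for $\max_i\|\sqrt{F_i}-1\|_*$ on $\Omega$. Set $\sqrt{G_i}:=p_i$ if $\|p_i-1\|_*\le2\zeta_n'$, and $\sqrt{G_i}:=1$ otherwise. This replacement does not increase the distance to $\sqrt{F_i}$. Rounding the bin values and the polynomial coefficients to sufficiently fine grids makes the estimators countably valued.
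\end{proof}

\section{Technical results and the Le Cam deficiency}\label{sec.tech}

For experiments $\mE=(P_f:f\in\Theta)$ and $\mathcal F=(Q_f:f\in\Theta)$, the deficiency is $\delta(\mE,\mathcal F):=\inf_K\sup_f\|KP_f-Q_f\|_{\TV}$, with the infimum taken over Markov kernels. The Le Cam distance is $\Delta(\mE,\mathcal F):=\delta(\mE,\mathcal F)\vee\delta(\mathcal F,\mE)$. Both satisfy the triangle inequality and are monotone in $\Theta$; see \cite{T91}. Total variation is bounded by $H$, both contract under kernels, and $H^2$ is subadditive over products. The Poisson and Gaussian experiments make sense for real sample sizes. By sufficiency, an experiment of size $s+t$ is equivalent to the product of those of sizes $s$ and $t$.

\begin{lem}\label{lem.prod}
Consider a triangular array of independent centered variables $X_i$ with $\|X_i\|_4\le C$ and $1+\eps_iX_i\ge0$. Suppose that $\sigma_n^2=\sum_i\eps_i^2$ is bounded and $\max_i\eps_i\ll\sigma_n$. Put $\Lambda:=\prod_i(1+\eps_iX_i)$ and $v_n^2:=\sum_i\eps_i^2\E X_i^2$.
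\begin{itemize}
\item[(i)] We have $\|\Lambda-1\|_2=O(\sigma_n)$ and $\frac12\E|\Lambda-1|=\Psi(v_n)+o(\sigma_n)$.
\item[(ii)] Let the pairs $(X_i,U_i)$ be independent, with the $U_i$ centered and uniformly bounded. Suppose that $\E U_i^2\to1$ and $\E[U_iX_i]\to\mu$ uniformly. Put $Z:=\sum_i\eps_iU_i/\sigma_n$. Then, for bounded Lipschitz $\psi$ and standard normal $Z_0$,
\[
\E[\psi(Z)(\Lambda-1)]=\E[\psi(Z_0+\mu\sigma_n)-\psi(Z_0)]+o(\sigma_n).
\]
\end{itemize}
\end{lem}

\begin{proof}
Let $X:=\sum_i\eps_iX_i/\sigma_n$. Expanding the product into orthogonal terms gives $\|\Lambda-1\|_2=O(\sigma_n)$ and $\|\Lambda-1-\sigma_nX\|_2=O(\sigma_n^2)$. By passing to subsequences, assume that $\sigma_n\to\sigma$ and $v_n/\sigma_n\to v$. By Lyapunov's theorem, $X$ converges in law to $\mathcal N(0,v^2)$. In (ii), $(X,Z)$ converges to a centered normal vector with variances $v^2$ and $1$ and covariance $\mu$.

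If $\sigma=0$, uniform integrability gives $\frac12\E|X|\to v/\sqrt{2\pi}$ and $\E[\psi(Z)X]\to\mu\E[Z_0\psi(Z_0)]$. These are the two claims. If $\sigma>0$, the fourth moment bound gives $\max_i|\eps_iX_i|\to0$ and $\sum_i\eps_i^2X_i^2\to\sigma^2v^2$ in probability. Hence $\log\Lambda=\sigma X-\sigma^2v^2/2+o_\P(1)$. Since $\Lambda$ is bounded in $L^2$, both expectations converge to their values for the limiting normal vector. These values are $\Psi(\sigma v)$ and $\E[\psi(Z_0+\mu\sigma)-\psi(Z_0)]$.
\end{proof}

\end{document}
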